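# Evaluating Regulatory Policies When Ranks Move: Changes-in-Changes with Wage Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changes-in-changes and its extension to outcomes with mass points, copula stability, assume that the treatment group keeps its position in the control distribution. Idiosyncratic wage shocks can erode this position. We assume instead that all groups move by the same unknown transition law, that this law has a monotone likelihood ratio, and that the groups overlap. Only repeated cross-sections are observed. Our main result gives closed-form bounds on the counterfactual distribution from two control groups that are ordered by likelihood ratio. The bounds are valid and sharp under a curvature condition on the pre-treatment distributions. They allow continuous, discrete and mixed outcomes, and they yield sharp bounds on rank-dependent welfare effects. Under smoothness and nondegeneracy conditions in place of the curvature condition, a violation of copula stability of size $\delta$ among $J\ge2$ control groups leaves the counterfactual determined up to $O(\delta^{(J+1)/2})$. This exponent cannot be improved. All results concern identification.

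## 1. Introduction

Minimum wages and similar regulations are aimed at one part of a distribution. To judge their effect on social welfare, one needs the whole distribution that would have prevailed without them. The data are often repeated cross-sections, and earlier regulations leave mass points in the outcome. Ghanem, Kédagni and Mourifié (2023), henceforth GKM, bound the counterfactual distribution in this setting. They assume *copula stability* (CS): the map from ranks in the control group to ranks in the treatment group is constant over time. For continuous outcomes, this is the changes-in-changes (CiC) model of Athey and Imbens (2006).

CS lets workers trade places, provided that the group composition of every rank is preserved. New shocks that are unrelated to group membership need not preserve it. They mix workers from ranks of different composition, so the groups converge even without a policy change. GKM's Example 4 offers independent firm-level wage increases as a justification of CS. We show that this example is incorrect. With positive, continuously distributed wages and a strictly monotone treatment propensity, CS fails there unless all workers receive the same percentage increase (Proposition 2).

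This paper asks what can be learned when such mobility is allowed but never observed. We assume that one unknown transition law carries each group's pre-treatment distribution to its untreated post-treatment distribution. We require overlap and a monotone likelihood ratio, but no functional form or bound on the amount of mobility. For a continuous pre-treatment outcome, CS is a special case.

With one control group, the sharp bounds are the convex and concave envelopes of the rank map (Proposition 1). They always include the possibility that the groups converge completely, so they can be wide.

Our main result shows how a second control group changes this. The convergence of two control groups reveals how much mixing took place at each rank. If they are ordered by likelihood ratio, we construct two explicit transition laws that reproduce both of them whenever any admissible law does. Under a curvature condition on the pre-treatment distributions, these two laws give the smallest and the largest counterfactual distribution, at all outcome values simultaneously (Theorem 1). In the example of Section 2.2.1, CS puts the counterfactual share of workers at the wage floor at 0.70. One control group gives $[0.333,\,0.700]$, and two give $[0.600,\,0.613]$.

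We then determine how much uncertainty remains with any number of control groups. Let $\delta$ be the error of CS in a placebo comparison among the controls. For smooth, nondegenerate pre-treatment distributions, an explicit correction of CiC based on $J\ge2$ control groups has error $O(\delta^{(J+1)/2})$. No method can guarantee a smaller order (Theorem 2). Within the model, a failed placebo comparison therefore shows how to correct CiC, and a successful one verifies CS if the controls are strictly ordered (Proposition 3). For continuous outcomes and time-invariant rank mobility, a second pre-treatment period can replace the second control group (Corollary 1).

Section 2 contains the framework and the identification results, and Section 3 applies them to social welfare. Proofs are in Appendix A.

### Related Literature

The closest papers are GKM and Athey and Imbens (2006). Hounyo (2026) studies sharpness and inference under CS for discrete outcomes, with an allowance for departures from it. In Rambachan and Roth (2023), the researcher chooses how observed violations of parallel trends limit unobserved ones. Here the model and the data determine that relation.

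Bonhomme and Sauder (2011) allow time-varying shocks in a model that is additive on a known scale. Ding and Li (2019), Ahn and Kasahara (2026) and Ishimaru (2026) handle outcome dynamics with panel data. Learning about transitions from repeated cross-sections through an exclusion restriction is an older idea; see Moffitt (1993) and the related problem in Cross and Manski (2002). Gunsilius (2023) and Chen and Feng (2023) use several control groups to recover counterfactual distributions under different assumptions.

Mathematically, a common transition law is a garbling in the sense of Blackwell (1953). With two control groups, bounding the counterfactual is a martingale transport problem of the kind studied by Beiglböck and Juillet (2016), with the likelihood ratio condition as an additional nonconvex constraint. After a Legendre transform, our tangent construction is the one with which Hobson (1998) extended the embedding of Azéma and Yor (1979). We therefore do not claim the two couplings as new. What is new, to our knowledge, is their extremality among all laws with a monotone likelihood ratio (Lemma A.4) and the identification results that follow. Proposition 1 combines the duality of Siegmund (1976) with concavification, as in Kamenica and Gentzkow (2011).

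## 2. Analytical Framework and Main Identification Results

Each unit belongs to a control group, $G\in\{1,\dots,J\}$, or to the treatment group, $G=\star$. Let $D=1\{G=\star\}$, and let $Y_{td}$ be the potential outcome in period $t$ under treatment status $d$. We observe
$$Y_0=Y_{00},\qquad Y_1=DY_{11}+(1-D)Y_{10}$$
in separate cross-sections. Write $F_{t,g}$ for the cdf of $Y_{t0}$ given $G=g$. All of these are observed except the counterfactual $F_{1,\star}$.

Fix positive weights $q_g$ that sum to one. Let $H_t=\sum_{g=1}^Jq_gF_{t,g}$ be the pooled control cdf, with quantile function $Q_t(u)=\inf\{y:H_t(y)\ge u\}$. The *rank map* of a distribution $F\ll H_t$ is
$$u\mapsto\int_0^u\frac{dF}{dH_t}(Q_t(s))\,ds,\qquad u\in[0,1].$$
It sends $H_t(y)$ to $F(y)$ and is linear across the jumps of $H_t$. It is unchanged by strictly increasing transformations of the outcome.

Let $\Gamma_t$ be the rank map of $F_{t,\star}$ and $P_t^g$ that of $F_{t,g}$. Write $P_t=P_t^1$, $p_t=P_t'$ and $\gamma_t=\Gamma_t'$. For concave functions we use right derivatives. With continuous outcomes, CS states that $\Gamma_1=\Gamma_0$, and the CiC counterfactual is $\Gamma_0\circ H_1$.

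### 2.1. Identifying Assumptions

**Assumption 1 (Common mobility).** There is a Markov kernel $K$ such that
$$F_{1,g}(y)=\int K(x,(-\infty,y])\,dF_{0,g}(x)$$
for all $y$ and all $g\in\{1,\dots,J,\star\}$.

**Assumption 2 (Overlap).** $F_{0,\star}\ll H_0$.

These imply $F_{1,\star}\ll H_1$, so $\Gamma_1$ is well defined.

For Borel sets, write $B<B'$ if every point of $B$ is smaller than every point of $B'$. A kernel has a *monotone likelihood ratio* (MLR) if
$$K(x,B)K(x',B')\ge K(x,B')K(x',B)\tag{1}$$
for all $B<B'$ and all $x<x'$ outside a fixed null set of initial values.

**Assumption 3 (Monotone mobility).** The kernel $K$ is MLR.

**Example 1 (Wage growth shocks).** Let $Y_{00}>0$ and $Y_{10}=\max\{c_0,(1+R_f)Y_{00}\}$, where $c_0$ is a floor and $R_f$ is independent of $(Y_{00},G)$. Assumption 1 holds however $G$ depends on $Y_{00}$. Assumption 3 holds if $\log(1+R_f)$ has a log-concave density.

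**Example 2 (CiC with a new shock).** Let $Y_{00}=h_0(X_0)$ and $Y_{10}=h_1(X_1+\eta)$, with $h_0$ strictly increasing and $h_1$ nondecreasing. Suppose that $X_0$ and $X_1$ have the same distribution given $G$, and that $\eta$ is independent of $(X_1,G)$. Assumption 1 holds with $K(x,\cdot)$ equal to the law of $h_1(h_0^{-1}(x)+\eta)$. Assumption 3 holds if $\eta$ is constant, which is the CiC model, or has a log-concave density.

Here $X_t$ may be a fixed effect plus a stationary transitory term, and $\eta$ a permanent shock. Assumption 1 thus restricts only marginal distributions, and does not require $Y_{10}\perp G\mid Y_{00}$.

Assumption 1 does rule out general group-specific shocks, such as a recession confined to one state. Assumption 3 can fail when shocks have heavy tails. Our last assumption involves only observed distributions.

**Assumption 4 (Ordered controls).** $P_0$ is concave. Equivalently, the share of group 1 among the controls is nonincreasing in the pre-treatment outcome.

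We call a cdf *attained* if it is the counterfactual in some process that satisfies the maintained assumptions and generates the observed distributions. Bounds are *sharp* if both are attained.

### 2.2. Main Identification Result

We start with a benchmark. Let $\operatorname{vex}$ and $\operatorname{cav}$ denote the greatest convex minorant and the least concave majorant on $[0,1]$.

**Proposition 1.** Under Assumptions 1–3, for all $y$,
$$\operatorname{vex}\Gamma_0(H_1(y))\le F_{1,\star}(y)\le\operatorname{cav}\Gamma_0(H_1(y)).$$
These bounds are sharp if $J=1$.

Now suppose that $P_0$ is concave and that
$$P_1\text{ is concave and }P_1\le P_0.\tag{2}$$
For $v\in(0,1)$, draw the tangent to $P_1$ at $v$ and record where it meets $P_0$:
$$[\ell(v),r(v)]=\{u\in[0,1]:P_0(u)\ge P_1(v)+p_1(v)(u-v)\}.\tag{3}$$
This interval contains $v$. With the conventions $1/0=\infty$, $0/0=0$ and $e^{-\infty}=0$, set
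$$\rho(u,v)=\exp\left(-\int_0^v\frac{1\{u\le r(s)\}}{r(s)-s}\,ds\right),\qquad
\lambda(u,v)=\exp\left(-\int_v^1\frac{1\{u\ge\ell(s)\}}{s-\ell(s)}\,ds\right).$$
Let $\mathcal A$ be the space of absolutely continuous functions on $[0,1]$ that vanish at zero. For $\Phi\in\mathcal A$, define
$$\mathsf R\Phi(v)=\int_0^1\Phi'(u)\,(1-\rho(u,v))\,du,\qquad
\mathsf L\Phi(v)=\int_0^1\Phi'(u)\,\lambda(u,v)\,du.$$
Both operators depend only on the control distributions.

**Theorem 1.** Let $J=2$, and let Assumptions 2 and 4 hold.

(i) An MLR kernel carrying $F_{0,g}$ to $F_{1,g}$ for $g=1,2$ exists if and only if (2) holds. In that case, both $\mathsf R\Gamma_0\circ H_1$ and $\mathsf L\Gamma_0\circ H_1$ are attained under Assumptions 1–4.

(ii) Suppose also that Assumptions 1 and 3 hold, and that $\gamma_0=\varphi(p_0)$ a.e. for a convex function $\varphi$ on an interval. Then, for all $y$,
$$\mathsf R\Gamma_0(H_1(y))\le F_{1,\star}(y)\le\mathsf L\Gamma_0(H_1(y)).\tag{4}$$
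If $\varphi$ is concave, the inequalities are reversed. In both cases the bounds are sharp.

(iii) Under Assumptions 1–4, suppose more generally that $\gamma_0=\varphi_1(p_0)-\varphi_2(p_0)$ a.e., with $\varphi_i$ convex and $\varphi_i(p_0)$ integrable. Let $\Psi_i(u)=\int_0^u\varphi_i(p_0(s))\,ds$. Then, at $v=H_1(y)$,
$$\mathsf R\Psi_1(v)-\mathsf L\Psi_2(v)\le F_{1,\star}(y)\le\mathsf L\Psi_1(v)-\mathsf R\Psi_2(v).$$
Each endpoint is within $\min_i\{\mathsf L\Psi_i(v)-\mathsf R\Psi_i(v)\}$ of an attained value.

The law behind $\mathsf R$ fills the post-treatment ranks from the bottom. To fill rank $v$, it draws at random from the workers who have not yet been placed and whose initial rank is at most $r(v)$. This pool has mass $r(v)-v$, and (3) gives it the mix of control groups that is observed at rank $v$. The law behind $\mathsf L$ does the same from the top. The theorem says that every other MLR law fitting the controls gives a counterfactual between these two, when $\varphi$ is convex or concave.

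**Remark 1.** The curvature condition in (ii) involves only pre-treatment distributions. Suppose that the likelihood ratio of the two controls is strictly monotone on their support. The condition then says that the determinant of the three groups' densities, evaluated at three ordered points, never changes sign.

This is automatic for outcomes with at most three values. It holds for densities proportional to $e^{\theta_gy}f(y)$, such as normal log wages with a common variance (Karlin, 1968). Because determinants are multilinear, it survives flooring, top-coding and rounding. Under the same strict monotonicity, part (iii) covers every finitely supported pre-treatment outcome.

**Remark 2.** Assumption 1 treats a pre-treatment mass point as a single state. With such mass points, it and CS are not nested. One may instead let mobility act on a latent wage of which $Y_{00}$ is a censored version. Our inequalities then hold for the latent rank maps, which are observed only on the range of $H_0$. The bounds must then be taken over all admissible interpolations, and we do not have a closed form for the result.

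#### 2.2.1. Numerical Illustration

There are three wage levels, the lowest being the floor, and $q_1=q_2=1/2$.

| Group | Shares in period 0 | Untreated shares in period 1 |
|---|---|---|
| Control 1 | $(1/2,\ 1/3,\ 1/6)$ | $(7/15,\ 1/3,\ 1/5)$ |
| Control 2 | $(1/6,\ 1/3,\ 1/2)$ | $(1/5,\ 1/3,\ 7/15)$ |
| Treatment | $(0.7,\ 0.2,\ 0.1)$ | unobserved |

The pooled control distribution does not change, so CS puts the counterfactual share at the floor at 0.70. Proposition 1 gives $[1/3,\,0.70]$.

The two controls have converged, however. On the three thirds of the unit interval, $r$ equals $5/12$, $11/15$ and $1$. The two extremal transition matrices are
$$\frac1{30}\begin{pmatrix}24&5&1\\6&20&4\\0&5&25\end{pmatrix}
\qquad\text{and}\qquad
\frac1{30}\begin{pmatrix}25&5&0\\4&20&6\\1&5&24\end{pmatrix}.$$
The sharp bounds are $3/5$ and $46/75\approx0.613$. The error of CS is more than six times the distance between them.

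Assumption 3 matters here. The matrix with rows $(0.9,0.1,0)$, $(0,0.8,0.2)$ and $(0.1,0.1,0.8)$ is not MLR, fits both controls, and gives 0.64.

### 2.3. Multiple control groups

The next result replaces the curvature condition by smoothness. Let
$$\delta=\max_u\{P_0(u)-P_1(u)\}$$
be the largest error made by assuming that the rank map of control group 1 is stable.

**Theorem 2.** Let $J\ge2$, and let Assumptions 1–3 hold. Suppose that $\Gamma_0,P_0^1,\dots,P_0^J$ belong to $C^{J+1}[0,1]$ and that $0<\underline b\le-P_0''\le\overline b$. Fix $v\in(0,1)$ at which the matrix of derivatives $[(P_0^g)^{(i)}(v)]_{i,g=1}^J$ is nonsingular. Choose weights $w_g$ so that the first $J$ derivatives of $\Theta=\Gamma_0-\sum_gw_gP_0^g$ vanish at $v$, and set
$$\widehat\Gamma_1(v)=\Gamma_0(v)+\sum_{g=1}^Jw_g\,\{P_1^g(v)-P_0^g(v)\}.$$

(i) We have
$$|\Gamma_1(v)-\widehat\Gamma_1(v)|\le\frac{2\overline b}{\underline b}\,\|\Theta^{(J+1)}\|_\infty\left(\frac{8\delta}{\underline b}\right)^{(J+1)/2}.$$

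(ii) If $\Theta^{(J+1)}(v)\ne0$, there is $c>0$ with the following property. For every small $\epsilon>0$, there are two MLR kernels that generate the same continuous post-treatment control distributions, with $\delta\le\epsilon$, and whose values of $\Gamma_1(v)$ differ by at least $c\,\epsilon^{(J+1)/2}$.

The conditions force $H_0$ to be continuous, but part (i) allows mass points in $H_1$. For $J=2$ the matrix is always nonsingular, and
$$\Gamma_1(v)=\Gamma_0(v)-\frac{\Gamma_0''(v)}{P_0''(v)}\,\{P_0(v)-P_1(v)\}+O(\delta^{3/2}).$$
The first term is CiC. Its first-order bias is therefore identified: it equals the placebo error times a ratio of pre-treatment curvatures.

### 2.4. Multiple pre-treatment periods

A *rank kernel* is a Markov kernel $k$ on $(0,1)$ that preserves the uniform distribution. It acts on $\Phi\in\mathcal A$ by
$$k\Phi(v)=\int_0^1\Phi'(u)\,k(u,(0,v])\,du.$$
Suppose that there is one control group and that period $-1$ is also observed. Replace Assumptions 1 and 3 by the requirement that, for one MLR rank kernel $k$,
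$$\Gamma_0=k\Gamma_{-1}\qquad\text{and}\qquad\Gamma_1=k\Gamma_0.\tag{5}$$
This holds if the ranks $H_t(Y_{t0})$ follow the same time-homogeneous MLR Markov chain in both groups. It is suited to groups that were formed by period $-1$.

**Corollary 1.** Let $J=1$, with $H_t$ continuous and $F_{t,\star}\ll H_t$ for $t=-1,0,1$. If $\Gamma_{-1}$ is concave, set $(P_0,P_1)=(\Gamma_{-1},\Gamma_0)$. If it is convex, set $P_0(u)=2u-\Gamma_{-1}(u)$ and $P_1(u)=2u-\Gamma_0(u)$. In either case, the data are compatible with (5) if and only if (2) holds, and the remaining conclusions of Theorem 1 hold under (5).

Thus the corollary gives bounds when a converging pre-trend refutes multi-period CS.

### 2.5. Connection to Copula Stability and Changes-in-Changes

If $H_0$ is continuous and every group's rank map carries over to period 1, then Assumptions 1 and 3 hold with the deterministic transition $x\mapsto Q_1(H_0(x))$. The next result shows how special this case is. We use GKM's definition of CS: the copula of $(Y_{t0},D)$ is the same in both periods.

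**Proposition 2.** Let $Y_{00}$ and $Y_{10}$ have continuous cdfs in the population, and let $U_t=F_{Y_{t0}}(Y_{t0})$. Suppose that $Y_{10}\perp D\mid Y_{00}$ and that $y\mapsto\mathbb P(D=1\mid Y_{00}=y)$ is one-to-one. Then CS holds if and only if $U_1=U_0$ almost surely.

In GKM's Example 4, $Y_{10}=(1+R_f)Y_{00}$ with $R_f$ independent of $(Y_{00},D)$. For positive wages, $U_1=U_0$ would make $R_f$ a function of $Y_{00}$, and hence a constant. Their argument establishes CS conditionally on $R_f$ and then averages the conditional copulas. That step fails because the copula of a mixture need not be the mixture of the copulas. Their identification theorems do not rely on the example.

In the other direction, a second control group can verify CS. This does not require Assumption 3.

**Proposition 3.** Let Assumptions 1, 2 and 4 hold, and let $v\in(0,1)$.

(i) If $P_0$ is strictly concave and $P_1(v)=P_0(v)$, then $\Gamma_1(v)=\Gamma_0(v)$.

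(ii) If $\gamma_0=\varphi(p_0)$ a.e. for a $\kappa$-Lipschitz function $\varphi$, then $|\Gamma_1(v)-\Gamma_0(v)|\le\kappa\{P_0(v)-P_1(v)\}$.

## 3. Policy-relevant parameters: Social welfare treatment effects

For a weight function $\omega\ge0$ and a cdf $F$ with quantile function $Q_F$, let $SW_\omega(F)=\int_0^1\omega(\tau)Q_F(\tau)\,d\tau$. GKM's social welfare treatment effect on the treated is
$$SWTT_\omega=SW_\omega(F_{Y_1|D=1})-SW_\omega(F_{1,\star}).$$
It includes the average effect and their overall, lower-tail and interquantile Gini effects.

**Corollary 2.** Let $F^{LB}\le F^{UB}$ be the sharp bounds of Theorem 1(ii), or those of Proposition 1 with $J=1$, under the corresponding assumptions. Whenever the integrals are finite,
$$SW_\omega(F_{Y_1|D=1})-SW_\omega(F^{LB})\le SWTT_\omega\le SW_\omega(F_{Y_1|D=1})-SW_\omega(F^{UB}).$$
Both endpoints are attained, by the same two processes for every $\omega$.

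This follows because $SW_\omega$ is nonincreasing in the cdf and each bound is attained as a whole function.

Proposition 1 also signs the error from ignoring mobility. Suppose that $H_0$ is continuous and $\Gamma_0$ is concave, so that the treatment group is poorer in likelihood ratio order. Then $F_{1,\star}\le\Gamma_0\circ H_1$, and CiC weakly overstates every $SWTT_\omega$. If $\Gamma_0$ is convex, it weakly understates them.

## 4. Conclusion

Distributional policy evaluation with repeated cross-sections does not require a stable rank map. Under common MLR mobility and overlap, two ordered control groups give closed-form sharp bounds when the pre-treatment curvature condition holds. With smooth, nondegenerate rank maps, each further control group reduces the worst-case uncertainty by a factor of order $\sqrt\delta$.

We have not obtained sharp closed-form bounds without the curvature condition, for more than two control groups, or for latent heterogeneity within a mass point. Estimation and inference are also left open.

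## Appendix A. Proofs of the main results

Given a rank kernel $k$, let $U$ be uniform and draw $V$ from $k(U,\cdot)$. Writing $\mathbb E[X;A]=\mathbb E[X1_A]$, we have $k\Phi(v)=\mathbb E[\Phi'(U);V\le v]$. This is continuous in $v$ because $V$ is uniform. The identity map is denoted by $\mathrm{id}$.

### A.1. Two Additional Results

**Lemma A.1.** Let Assumption 2 hold.

(a) Under Assumption 1, there is a rank kernel $k$ with $\Gamma_1=k\Gamma_0$ and $P_1^g=kP_0^g$ for all controls $g$. It is MLR if $K$ is.

(b) If $k$ is an MLR rank kernel with $P_1^g=kP_0^g$ for all controls $g$, then $(k\Gamma_0)\circ H_1$ is attained under Assumptions 1–3.

*Proof.* Let $\xi_t(y,\cdot)$ be uniform on $[H_t(y-),H_t(y)]$, or a point mass if this interval is degenerate. If $Y\sim H_t$ and $W\sim\xi_t(Y,\cdot)$, then $W$ is uniform and $Y=Q_t(W)$ almost surely (Rüschendorf, 2009).

(a) Set $k(u,B)=\int\xi_1(y,B)\,K(Q_0(u),dy)$. Since $K$ carries $H_0$ to $H_1$, this is a rank kernel, after a modification on a null set. Moreover,
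$$kP_0^g(v)=\int\xi_1(y,[0,v])\,dF_{1,g}(y)=\int_0^v\frac{dF_{1,g}}{dH_1}(Q_1(s))\,ds=P_1^g(v).$$
The same calculation applies to $\Gamma_0$.

Suppose that $K$ is MLR. Fix $u<u'$ outside a null set, and put $x=Q_0(u)\le x'=Q_0(u')$. Let $d(C,C')=K(x,C)K(x',C')-K(x,C')K(x',C)$. For $B<B'$ and $a,a'>0$, consider
$$C=\{y:\xi_1(y,B)>a\},\qquad C'=\{y:\xi_1(y,B')>a'\}.$$
No point of $C$ exceeds a point of $C'$, so they share at most one point. The function $d$ is additive in each set, and $d(\{y\},\{y\})=0$. Hence (1) gives $d(C,C')\ge0$. Integrating over $a$ and $a'$ proves (1) for $k$.

(b) Set $K(x,C)=\int k(u,Q_1^{-1}(C))\,\xi_0(x,du)$. If $C<C'$, then $Q_1^{-1}(C)<Q_1^{-1}(C')$. If $x<x'$, a draw from $\xi_0(x,\cdot)$ never exceeds a draw from $\xi_0(x',\cdot)$. Integrating (1) therefore shows that $K$ is MLR.

Since $Q_1(v)\le y$ if and only if $v\le H_1(y)$, the kernel $K$ carries $F_{0,g}$ to $(kP_0^g)\circ H_1=F_{1,g}$, and $F_{0,\star}$ to $(k\Gamma_0)\circ H_1$. Draw $Y_{10}$ from $K(Y_{00},\cdot)$ in every group, and draw $Y_{11}$ independently from $F_{Y_1|D=1}$. This process generates the observed distributions. ∎

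**Lemma A.2.** Let $k$ be an MLR rank kernel.

(a) If $f,h$ are integrable and $f(u)h(u')\ge f(u')h(u)$ for $u<u'$, then, for $B<B'$,
$$\mathbb E[f(U);V\in B]\,\mathbb E[h(U);V\in B']\ge\mathbb E[f(U);V\in B']\,\mathbb E[h(U);V\in B].$$

(b) If $\Phi\in\mathcal A$ is concave, so is $k\Phi$.

(c) For each $v$ there is a random variable $S\in[0,1]$ with $\mathbb P(S>u)=k(u,(0,v])$ for a.e. $u$. It satisfies $\mathbb ES=v$ and $k\Phi(v)=\mathbb E\Phi(S)$ for all $\Phi\in\mathcal A$.

*Proof.* In (a), the difference between the two sides is
$$\iint_{u<u'}[f(u)h(u')-f(u')h(u)]\,[k(u,B)k(u',B')-k(u,B')k(u',B)]\,du\,du'\ge0.$$
This is the basic composition formula of Karlin (1968). For (b), apply (a) to $f=\Phi'$, $h=1$ and adjacent intervals. The chord slopes of $k\Phi$ are then nonincreasing.

For (c), take $B=(0,v]$ and $B'=(v,1)$ in (1). This shows that $k(u,(0,v])$ is nonincreasing in $u$ outside a null set, so it agrees a.e. with a survival function. Fubini's theorem gives $k\Phi(v)=\mathbb E\Phi(S)$, and $\Phi=\mathrm{id}$ gives $\mathbb ES=v$. ∎

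### A.2. Proof of Proposition 1

By Lemmas A.1(a) and A.2(c), $\Gamma_1(v)=\mathbb E\Gamma_0(S)$ with $\mathbb ES=v$. Jensen's inequality gives the bounds.

The set $\{\Gamma_0<\operatorname{cav}\Gamma_0\}$ is a union of disjoint open intervals. On each of them, $\operatorname{cav}\Gamma_0$ is the chord of $\Gamma_0$. Let $k(u,\cdot)$ be uniform on the interval containing $u$, and a point mass at $u$ if there is none. This is a rank kernel with $k\Gamma_0=\operatorname{cav}\Gamma_0$. It is MLR because any two of its rows are equal or have ordered supports.

When $J=1$, $P_0=P_1=\mathrm{id}$, so Lemma A.1(b) shows that the upper bound is attained. The lower bound is attained in the same way. ∎

### A.3. Proof of Theorem 1

We first prove a comparison principle for $\mathsf R$. We then derive the bounds and show that they are attained. In Lemmas A.3–A.5, $P_0$ and $P_1$ are any concave functions in $\mathcal A$ with $P_1\le P_0$ and $P_0(1)=P_1(1)=1$.

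#### A.3.1. A comparison principle

Let $T_v(u)=P_1(v)+p_1(v)(u-v)$. Then
$$P_0(r(v))=P_1(v)+p_1(v)(r(v)-v).\tag{6}$$
This follows from continuity if $r(v)<1$, and from $T_v(1)\ge P_1(1)=P_0(1)$ if $r(v)=1$.

The function $r$ is nondecreasing. To see this, let $v<v'$. If $r(v)<v'$, then $r(v)<r(v')$. Otherwise, since $T_{v'}\le T_v$ on $[v',1]$, we have $P_0(r(v))\ge T_{v'}(r(v))$, and so $r(v)\le r(v')$.

**Lemma A.3.** Let $\Phi\in\mathcal A$. Let $N$ be continuous on $[0,1]$ and locally Lipschitz on $(0,1)$, with $N(0)=0$. If
$$N(v)+(r(v)-v)N'(v)\ge\Phi(r(v))\quad\text{for a.e. }v,\tag{7}$$
then $N\ge\mathsf R\Phi$ on $[0,1)$. Moreover, $\mathsf R\,\mathrm{id}=\mathrm{id}$ and $\mathsf RP_0=P_1$.

*Proof.* Call $v\in[0,1]$ a *cut* if $r(s)\le v$ for all $s\in(0,v)$. Both 0 and 1 are cuts. If $v$ is not a cut, then $s_0<v<r(s_0)$ for some $s_0$. No point of $(s_0,r(s_0))$ is a cut, and $r(s)-s$ is bounded away from zero near $v$. In particular, the cuts form a closed set.

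Let $v$ be a cut. For $u>v$ we have $\rho(u,v)=1$. For $u<v$, the integral defining $\rho(u,v)$ is at least $\int_u^vds/(v-s)=\infty$. Hence $\mathsf R\Phi(v)=\Phi(v)$. If $0<v<1$, let $s\uparrow v$ through points where (7) holds. Then $r(s)\to v$ and $N'(s)$ stays bounded, so $N(v)\ge\Phi(v)$. This proves the inequality at all cuts in $[0,1)$.

Now let $(a,b)$ be a maximal interval without cuts. For $s<u$, the integrand defining $\rho$ is at most $1/(u-s)$. Thus, as $v\downarrow a$, we have $\rho(u,v)\to1$ for $u>a$, while $\rho(u,v)=0$ for $u<a$. It follows that $\mathsf R\Phi(v)\to\Phi(a)$.

For $a<v<v'<b$,
$$\rho(u,v)-\rho(u,v')=\int_v^{v'}\rho(u,s)\,\frac{1\{u\le r(s)\}}{r(s)-s}\,ds.$$
Multiply by $\Phi'(u)$ and integrate over $u$, using $\rho(u,s)=1$ for $u>r(s)$. This shows that $\mathsf R\Phi$ is locally Lipschitz on $(a,b)$ and that
$$(\mathsf R\Phi)'(v)=\frac{\Phi(r(v))-\mathsf R\Phi(v)}{r(v)-v}\quad\text{a.e. on }(a,b).$$
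The difference $E=N-\mathsf R\Phi$ therefore satisfies $E(a+)\ge0$ and $E'\ge-E/(r-\mathrm{id})$ a.e. It is nondecreasing on any interval where it is negative, so it cannot become negative.

Finally, (7) is an equality for $(N,\Phi)=(\mathrm{id},\mathrm{id})$ and, by (6), for $(N,\Phi)=(P_1,P_0)$. Apply the first part to these pairs and to their negatives. At $v=1$, use $\mathsf R\Phi(1)=\Phi(1)$. ∎

#### A.3.2. Derivation of the bounds

**Lemma A.4.** Let $k$ be an MLR rank kernel with $kP_0=P_1$. Let $\Phi\in\mathcal A$ satisfy $\Phi'=\varphi(p_0)$ a.e., with $\varphi$ convex. Then $\mathsf R\Phi\le k\Phi\le\mathsf L\Phi$.

*Proof.* The three functions agree at 0 and at 1, so consider $v\in(0,1)$. For $z\in\mathbb R$, set
$$\Phi_z(u)=\int_0^u(p_0(s)-z)_+\,ds,\qquad N_z=k\Phi_z,\qquad\overline N_z(v)=\mathbb E[(p_0(U)-z)_+;V>v].$$
Thus $N_z+\overline N_z=\Phi_z(1)$. The function $N_z$ is nondecreasing, and it is concave by Lemma A.2(b). Since $(p_0-z)_+\ge p_0-z$,
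$$N_z(v')-N_z(v)\ge P_1(v')-P_1(v)-z(v'-v)\qquad(0\le v\le v'\le1).\tag{8}$$

*Step 1: $(N_z,\Phi_z)$ satisfies (7).* Fix $v$ at which $N_z$ is differentiable, and write $r=r(v)$. If $r=1$, then (7) follows from the concavity of $N_z$. Suppose that $r<1$, and put $\zeta=p_0(r)$.

If $z\le\zeta$, then $\Phi_z(r)=P_0(r)-zr$. By (8), $N_z(v)\ge P_1(v)-zv$ and $N_z'(v)\ge p_1(v)-z$. Together with (6), these give (7).

If $z>\zeta$, then $\Phi_z(r)=\Phi_z(1)$, and (7) reads
$$(r-v)N_z'(v)\ge\overline N_z(v).$$
We may assume that $\overline N_z(v)>0$. Using $\Phi_\zeta(1)=P_0(r)-\zeta r$, then (8), and then (6), we obtain
$$0<\overline N_z(v)\le\overline N_\zeta(v)\le P_0(r)-\zeta r-P_1(v)+\zeta v=(p_1(v)-\zeta)(r-v).\tag{9}$$
In particular, $p_1(v)>\zeta$.

The functions $f=(p_0-z)_+$ and $h=(p_0-\zeta)_+$ meet the condition of Lemma A.2(a). For $u<u'$ this is trivial if $p_0(u')\le z$. Otherwise,
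$$f(u)h(u')-f(u')h(u)=(z-\zeta)(p_0(u)-p_0(u'))\ge0.$$
Apply that lemma with $B=(v,v+\epsilon]$ and $B'=(v+\epsilon,1)$, and use (8) at $\zeta$:
$$[N_z(v+\epsilon)-N_z(v)]\,\overline N_\zeta(v+\epsilon)\ge\overline N_z(v+\epsilon)\,[P_1(v+\epsilon)-P_1(v)-\zeta\epsilon].$$
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives
$$N_z'(v)\,\overline N_\zeta(v)\ge\overline N_z(v)\,(p_1(v)-\zeta).$$
Insert the upper bound on $\overline N_\zeta(v)$ from (9) and divide by $p_1(v)-\zeta$. This proves (7).

*Step 2: the lower bound.* By Step 1 and Lemma A.3, $k\Phi_z\ge\mathsf R\Phi_z$ for every $z$. Fix $v$, and consider the images under $p_0$ of the measures $k(u,(0,v])\,du$ and $(1-\rho(u,v))\,du$. By Lemma A.3, both have mass $v$ and first moment $P_1(v)$. The first gives a weakly larger integral to every function $(\cdot-z)_+$.

These properties characterize the convex order (Shaked and Shanthikumar, 2007, Section 3.A). The first measure therefore gives a weakly larger integral to $\varphi$, that is, $k\Phi(v)\ge\mathsf R\Phi(v)$.

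*Step 3: reflection.* Let $\widetilde k$ be the kernel from $1-U$ to $1-V$, and set
$$\widetilde P_t(u)=2u-1+P_t(1-u).$$
These functions satisfy the standing conditions, $\widetilde k$ is MLR, and $\widetilde k\widetilde P_0=\widetilde P_1$. The corresponding objects satisfy $\widetilde r(v)=1-\ell(1-v)$ a.e. and $\widetilde\rho(1-u,1-v)=\lambda(u,v)$.

Apply Step 2 to the reflected problem with the convex function $\varphi(2-\cdot)$. It gives
$$\mathbb E[\Phi'(U);V\ge v]\ge\int_0^1\Phi'(u)(1-\lambda(u,v))\,du,$$
which is $k\Phi(v)\le\mathsf L\Phi(v)$. ∎

#### A.3.3. Sharpness of the bounds

**Lemma A.5.** There are MLR rank kernels that act on $\mathcal A$ as $\mathsf R$ and $\mathsf L$. Both carry $P_0$ to $P_1$.

*Proof.* Fix $u\in(0,1)$. The function $\rho(u,\cdot)$ is nonincreasing, and it is left-continuous by monotone convergence. It vanishes at the cut 1. It tends to one as $v\downarrow0$, because the integrand is at most $1/(u-s)$ for $s<u$. Hence $k_R(u,[v,1))=\rho(u,v)$ defines a Markov kernel on $(0,1)$.

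By Lemma A.3, $k_R$ preserves the uniform distribution. It follows that $k_R\Phi=\mathsf R\Phi$ for all $\Phi\in\mathcal A$, and so $k_RP_0=P_1$.

To check (1), let $u<u'$ and $e=\inf\{s:r(s)\ge u'\}$. Then $\rho(u',e)=1$, and
$$\rho(u,v)=\rho(u,e)\,\rho(u',v)\qquad\text{for }v\ge e.$$
So $k_R(u',\cdot)$ is concentrated on $[e,1)$, and on that set $k_R(u,\cdot)=\rho(u,e)k_R(u',\cdot)$.

Let $B<B'$. If $k_R(u',B)=0$, then (1) is trivial. Otherwise $B'\subset(e,1)$, so $k_R(u,B')=\rho(u,e)k_R(u',B')$. Since $k_R(u,B)\ge\rho(u,e)k_R(u',B)$, (1) follows.

The kernel for $\mathsf L$ is obtained by the reflection in Step 3 above. ∎

We can now prove the theorem. If an MLR kernel fits both controls, Lemma A.1(a) gives an MLR rank kernel with $kP_0=P_1$. Then $P_1$ is concave by Lemma A.2(b), and $P_1\le P_0$ by Lemma A.2(c) and Jensen's inequality.

Conversely, under (2), the kernels of Lemma A.5 carry $P_0^1$ to $P_1^1$. They also carry $P_0^2$ to $P_1^2$, because $q_1P_t^1+q_2P_t^2=\mathrm{id}$. Lemma A.1(b) then completes (i).

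For (ii), apply Lemma A.4 to $\Gamma_0$, or to $-\Gamma_0$ if $\varphi$ is concave. Sharpness follows from (i).

For (iii), apply Lemma A.4 to $\Psi_1$ and $\Psi_2$. With $\Delta_i=\mathsf L\Psi_i-\mathsf R\Psi_i$, the upper endpoint equals both $\mathsf R\Gamma_0+\Delta_1$ and $\mathsf L\Gamma_0+\Delta_2$. The lower endpoint equals both $\mathsf L\Gamma_0-\Delta_1$ and $\mathsf R\Gamma_0-\Delta_2$. The last claim now follows from (i). ∎

### A.4. Proof of Theorem 2

(i) Put $n=J+1\ge3$. Take $k$ from Lemma A.1(a) and $S$ from Lemma A.2(c). As in the last proof, (2) holds. By Taylor's theorem,
$$|\Gamma_1(v)-\widehat\Gamma_1(v)|=|\mathbb E\Theta(S)-\Theta(v)|\le\frac{\|\Theta^{(n)}\|_\infty}{n!}\,\mathbb E|S-v|^n.\tag{10}$$

Fix $\sigma>(8\delta/\underline b)^{1/2}$. For each $s$, the function $P_0-T_s$ is nonnegative at $\ell(s)$ and $r(s)$, and its second derivative is at most $-\underline b$. At the midpoint it is therefore at least $\underline b\,(r(s)-\ell(s))^2/8$. It is also at most $\delta$, because $T_s\ge P_1$. Hence $r(s)-s\le\sigma$, and
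$$\rho(u,v)\le e^{-(v-u)/\sigma}\qquad\text{for }u\le v.$$

For $x\le v$, we have $\underline b\,(x-u)_+\le(p_0(u)-p_0(x))_+\le\overline b\,(x-u)_+$. Lemma A.4, with $\varphi=(\cdot-p_0(x))_+$, then gives
$$\underline b\;\mathbb E[(x-U)_+;V>v]\le\int_0^1(p_0(u)-p_0(x))_+\,\rho(u,v)\,du\le\overline b\,\sigma^2e^{-(v-x)/\sigma}.$$
Since $\mathbb P(S\le u)=k(u,(v,1))$ a.e.,
$$\begin{aligned}
\mathbb E(v-S)_+^n&=n\,\mathbb E[(v-U)_+^{n-1};V>v]\\
&=n(n-1)(n-2)\int_0^v(v-x)^{n-3}\,\mathbb E[(x-U)_+;V>v]\,dx\\
&\le(\overline b/\underline b)\,n!\,\sigma^n.
\end{aligned}$$
Reflection gives the same bound for $\mathbb E(S-v)_+^n$. Substitute both into (10) and let $\sigma\downarrow(8\delta/\underline b)^{1/2}$.

(ii) Now put $\sigma=(2\epsilon/\overline b)^{1/2}$, and write points of $I=(v-\sigma,v+\sigma)$ as $v+\sigma x$ with $|x|<1$.

By nonsingularity, the span of the derivatives $(P_0^g)'$ has a basis $f_0,\dots,f_{J-1}$ with $f_j(v+h)=h^j+O(|h|^J)$. Thus $\sigma^{-j}f_j(v+\sigma x)\to x^j$ uniformly as $\sigma\to0$. The Gram matrix of $1,x,\dots,x^{J-1}$ is nonsingular. For small $\sigma$, there is therefore a unique monic polynomial $\psi_\sigma$ of degree $J$ with
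$$\int_{-1}^1(P_0^g)'(v+\sigma x)\,\psi_\sigma(x)\,dx=0\qquad(g=1,\dots,J),\tag{11}$$
and its coefficients converge to those of the monic Legendre polynomial $\psi_0$. Since $\sum_gq_g(P_0^g)'=1$, we also have $\int_{-1}^1\psi_\sigma=0$.

Fix $\beta>0$ so small that $a_\pm(x)=x\pm\beta\psi_\sigma(x)$ are increasing on $[-1,1]$, with $|a_\pm|\le2$, for all small $\sigma$. Let $k_\pm$ leave points outside $I$ in place and move $v+\sigma x$ to $v+\sigma y$, where $y\in(-1,1)$ has density
$$\tfrac12+\tfrac14\,a_\pm(x)\,y.$$
These are rank kernels because $\int_{-1}^1a_\pm=0$. For $x<x'$ and $y<y'$, the determinant of the density is $\frac18(a_\pm(x')-a_\pm(x))(y'-y)\ge0$. All other pairs of rows have ordered supports. Both kernels are therefore MLR.

By (11), $k_+P_0^g=k_-P_0^g$ for every control group. Define $F_{1,g}=(k_\pm P_0^g)\circ H_0$. These cdfs are continuous, and Lemma A.1(b) applies to both kernels. The function $P_1=k_\pm P_0$ is concave and equals $P_0$ outside $I$. On $I$ it lies above the chord of $P_0$, so $\delta\le\overline b\sigma^2/2=\epsilon$.

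Finally, (11) and Taylor's theorem give
$$\begin{aligned}
k_-\Gamma_0(v)-k_+\Gamma_0(v)&=\frac{\beta\sigma}4\int_{-1}^1\Theta'(v+\sigma x)\,\psi_\sigma(x)\,dx\\
&=\frac{\beta\,\sigma^{J+1}}{4\,J!}\left(\Theta^{(J+1)}(v)\int_{-1}^1\psi_0^2+o(1)\right).
\end{aligned}$$
This is of exact order $\epsilon^{(J+1)/2}$. ∎

### A.5. Proof of Corollary 1

In both cases, the first equation in (5) is equivalent to $kP_0=P_1$, and $P_0$ is concave. Lemma A.2 shows that (2) is necessary. Lemma A.5 shows that it is sufficient, and that $\mathsf R\Gamma_0$ and $\mathsf L\Gamma_0$ are possible values of $\Gamma_1=k\Gamma_0$. Lemma A.4 gives the bounds, as in the proof of Theorem 1. ∎

### A.6. Proof of Proposition 2

Let $\pi_t(u)=\mathbb P(D=0\mid U_t=u)$. The horizontal copula in period $t$ is $u\mapsto\int_0^u\pi_t$, so CS is equivalent to $\pi_0=\pi_1$ a.e. This clearly holds if $U_0=U_1$.

Conversely, conditional independence gives $\pi_1(U_1)=\mathbb E[\pi_0(U_0)\mid U_1]$. Hence
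$$\mathbb E\{\pi_0(U_0)-\pi_1(U_1)\}^2=\int_0^1\pi_0^2-\int_0^1\pi_1^2.$$
Under CS the right side is zero, so $\pi_0(U_0)=\pi_0(U_1)$ almost surely. The quantile function of a continuous cdf is strictly increasing, so $\pi_0$ has a one-to-one version. Therefore $U_0=U_1$ almost surely. ∎

### A.7. Proof of Proposition 3

Take $k$ from Lemma A.1(a), and set $e(u)=k(u,(0,v])-1\{u\le v\}$. Then $\int_0^1e=0$, with $e\le0$ to the left of $v$ and $e\ge0$ to the right. Since $p_0$ is nonincreasing,
$$P_0(v)-P_1(v)=\int_0^1|p_0(u)-p_0(v)|\,|e(u)|\,du.$$
Also, for every constant $c$,
$$\Gamma_1(v)-\Gamma_0(v)=\int_0^1(\gamma_0(u)-c)\,e(u)\,du.$$
In case (i), the first identity forces $e=0$ a.e. In case (ii), take $c=\varphi(p_0(v))$ and compare the two integrals. ∎
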